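# Skips Replace the Output Domain: Minimax Failure Rates for Ensemble CAPTCHA Solvers with Non-Uniform Guesses

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEnSolver of Hoang, Ousat, Kharraz and Nguyen skips up to $T$ CAPTCHAs while it waits for its $M$ base models to agree on one of $N$ strings. Its guarantee assumes independent, uniformly distributed errors, and relaxing uniformity was left open. We determine what any solver can guarantee in the following relaxation. Labels are uniform, there are finitely many CAPTCHA schemes, and the base models are independent given the scheme and the label. A model that fails to read a CAPTCHA guesses from an unknown distribution, which may depend on the model and the scheme but not on the label. In this setting LEnSolver can fail with constant probability, whatever its parameters. For fixed $M$, the minimax failure rate over all solvers is $\Theta(\min\{N,T\}^{1-M})$, so the skip budget takes over the role of the domain size. We find the exact constant when $T\to\infty$ and $T=o(N)$. It is attained by a solver that trusts agreement only on strings absent from an initial sample of skipped CAPTCHAs. If only the out-of-distribution guesses are non-uniform and $T/N\to c>0$, the best failure rate under uniform errors is asymptotically recovered if and only if $c$ reaches an explicit threshold.

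## 1. Introduction

A CAPTCHA solver can be locked out for a wrong answer, but it can usually ask for a new challenge. Hoang et al. (2023) built two solvers on this asymmetry. EnSolver answers when at least $k$ of its $M$ base models return the same string, and skips otherwise. LEnSolver does the same, but must answer after $T$ skips. Their analysis bounds the probability of agreement on a wrong string by
$$\binom{M}{\lfloor M/2\rfloor}N^{1-k},$$
where $N$ is the number of possible strings. Since $N$ is huge, this term is negligible.

The bound assumes that wrong predictions are uniform on in-distribution inputs (their assumption A2) and that all predictions are uniform on out-of-distribution inputs (A3). The authors note that these assumptions fail in practice and propose relaxing them. In this paper, we ask how much of the guarantee can survive such a relaxation, for any solver.

We let each base model have its own unknown habits when it guesses. Agreement alone then loses its value, because independent models may share a favorite string. However, skipped CAPTCHAs give the solver a second source of evidence. Favorite strings recur, whereas true labels rarely do. A solver can therefore record the votes on skipped inputs and accept only agreement on a new string. It is then fooled mainly by strings of probability about $1/T$, which are too rare to be reliably recorded. We show that no solver avoids these strings.

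**Contributions.** All results are for the model of Section 4.1, which has uniform labels and independent, label-independent guesses.

1. Without (A3), every solver that skips on the basis of agreement alone has worst-case failure rate at least $(1-\alpha)(1-1/N)$, where $\alpha$ is the in-distribution proportion. This holds for all $M$ and $T$ (Section 4.2).
2. For fixed $M$, scheme weights and reading probabilities, the minimax failure rate is $\Theta(\min\{N,T\}^{1-M})$. The lower bound holds even if the label of every skipped CAPTCHA is revealed (Section 4.3).
3. We compute the exact constant when $T\to\infty$ and $T=o(N)$, for base models of arbitrary unequal accuracies below one (Section 4.4).
4. When (A2) is kept and $T/N\to c>0$, we compute the exact cost of dropping (A3). The cost vanishes at a finite value of $c$. For two base models, this value is $\log 2/(2(1-\alpha))$ (Section 4.5).

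## 2. Related Work

**Ensemble CAPTCHA Solvers.** The closest work is Hoang et al. (2023), from which we take the limited-skip problem and the agreement threshold. They bound the success rate of one solver under uniform errors. We know of no published lower bound on the failure rate of all solvers for this problem, and no guarantee for unknown guess distributions.

**Voting and Abstention.** Theisen et al. (2023) study when majority voting improves on a single model. Black et al. (2022) abstain using a test on the two largest vote counts, which controls disagreement with the modal prediction. More recently, Li and Hai (2026) study voting thresholds under correlated errors, and Wang et al. (2026) certify abstention rules with calibration data. Our description of a single base model is borrowed from crowdsourcing. It is the "know or guess" annotator of Hovy et al. (2013), a special case of the model of Dawid and Skene (1979).

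**Missing Mass and Rare Matches.** The idea that a sample controls the mass of unseen symbols goes back to Good (1953). Forensic statistics uses it to weigh a match on a profile that is absent from a database (Brenner, 2010; Cereda, 2017), which is the analogue of our rule for $M=2$. Favaro and Naulet (2023) study optimal estimation of the related high-order missing masses. Berend and Kontorovich (2012) maximize the expected missing mass. Their maximizers are flat apart from one heavy atom, as in our Appendix A.7, and they find a threshold at a linear sample size where the uniform law ceases to be extremal. These works estimate or bound a functional of a sample. Our problem is a sequential decision, and our lower bounds apply to every stopping rule. We also use the standard devices of Bayesian lower bounds and Poissonization.

## 3. An Ensemble Solver That Trusts Only Fresh Strings

### 3.1 Limited-Skip Solvers

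In round $t=1,2,\ldots,T+1$, a solver receives the $M$ votes of the base models on a new CAPTCHA. It either skips or returns a string, which ends the game. It must return a string by round $T+1$, and it fails if that string is not the current label. A solver may use all earlier votes and private randomness.

### 3.2 FEnSolver: The Fresh-String Solver

> **Algorithm 1: FEnSolver**
>
> **Require:** sample size $n\in\{0,\ldots,T\}$, vote threshold $k\in\{2,\ldots,M\}$.
>
> 1. Skip rounds $1,\ldots,n$. Let $B$ be the set of strings that received a vote in these rounds.
> 2. In each later round, if some string outside $B$ has at least $k$ votes, return such a string with the most votes.
> 3. If step 2 returns nothing in round $T+1$, return a string with the most votes in that round.

For $n=0$, this is LEnSolver with uncertainty threshold $\tau$ given by $k=M(1-\tau)+1$. The algorithm needs no labels and no knowledge of the error distributions.

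## 4. Theoretical Guarantees and Their Limits

### 4.1 Mathematical Settings

Let $\mathcal S$ be the output domain, with $|\mathcal S|=N\ge2$, and let $M\ge2$. There are finitely many schemes $j$, with weights $w_j>0$ summing to one. The rounds are i.i.d. and are generated as follows.

- A scheme $j$ is drawn from $w$, and a label $Y$ is drawn independently and uniformly from $\mathcal S$.
- Each base model $i$ independently *reads* the CAPTCHA with probability $r_{ij}\in[0,1)$, in which case it votes $Y$.
- Otherwise it votes a *guess*, drawn independently of everything else from a distribution $q_{ij}$ on $\mathcal S$.

The solver sees only the votes. It may know $w$ and $r$, but not the guess laws $q=(q_{ij})$. The accuracy of model $i$ on scheme $j$ is $r_{ij}+(1-r_{ij})/N$, whatever $q$ is.

Let $\gamma_k$ be the probability that at least $k$ models read. The probabilities that all models read and that no model reads are
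$$\gamma=\gamma_M=\sum_jw_j\prod_ir_{ij},\qquad \omega=\sum_jw_j\prod_i(1-r_{ij}).$$
We assume $\gamma>0$. All logarithms are natural.

**Definition 1.** The **minimax failure rate** is $F^*=\inf_{\text{solver}}\sup_q p(\text{failure})$.

The **two-scheme setting** has $w=(\alpha,1-\alpha)$ with $0<\alpha<1$, and $r_{i1}=r_i>0$, $r_{i2}=0$. Scheme 1 is in-distribution and scheme 2 is out-of-distribution. Taking $r_i=(N\beta_i-1)/(N-1)$ and all guess laws uniform gives the model of Hoang et al. with accuracies $\beta_i<1$ and uniform labels. Their assumption (A1) says that $r_i>0$, (A2) says that every $q_{i1}$ is uniform, and (A3) says that every $q_{i2}$ is uniform.

### 4.2 Agreement Alone Gives No Guarantee

The *agreement pattern* of a round is the partition of the base models into groups with equal votes. The skip decisions of LEnSolver depend only on this pattern.

**Proposition 1.** *In the two-scheme setting with (A2), there are out-of-distribution guess laws with the following property. Every solver whose skip decisions depend only on agreement patterns and private randomness fails with probability at least $(1-\alpha)(1-1/N)$, for every $T$.*

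The proof is in Appendix A.1. On this instance, neither more models nor more skips bring the failure rate below that level. A solver has to look at which string the models agree on.

### 4.3 The Minimax Failure Rate

We begin with two lemmas on FEnSolver, proved in Appendices A.2 and A.3. For a set $B$, let $b(B)$ be the probability that, in a new round, some string outside $B$ and different from the label receives at least $k$ votes. Let $g(B)=\gamma_k|\mathcal S\setminus B|/N$.

**Lemma 1.** *Given $B\neq\mathcal S$, FEnSolver fails with probability at most*
$$\frac{b(B)}{g(B)}+(1-g(B))^{T+1-n}.$$

Write $a_{ij}(s)=(1-r_{ij})q_{ij}(s)$ and $\sigma_j(s)=\sum_ia_{ij}(s)$. Let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial.

**Lemma 2.** *Let $\delta\in(0,1)$ and $m_j=(1-\delta)nw_j$. Then*
$$\mathbb E\,b(B)\le\sum_jw_j\left(\sum_{s\in\mathcal S}\mathsf e_k\big(a_{1j}(s),\ldots,a_{Mj}(s)\big)e^{-m_j\sigma_j(s)}+\frac M\delta e^{-\delta m_j}\right).$$

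These lemmas lead to a replacement for the error bound of Hoang et al. that does not depend on $q$:
$$\mathcal E^\circ(n,k)=\sum_jw_j\left(\frac{eM}{k}\Big(\frac{2}{nw_j}\Big)^{k-1}+2Me^{-nw_j/4}\right).$$
The exponent $k-1$ is unchanged, but the sample size $nw_j$ stands where $N$ stood.

For lower bounds, we put a prior on $q$ and generate all $T+1$ rounds, regardless of when the solver stops. Let $\mathcal F_t$ be generated by the full records of the first $t$ rounds: their schemes, labels, sets of readers and guesses. With $Y_t$ and $\mathbf v_t$ the label and vote vector of round $t$, define
$$C_t(s,v)=p(Y_t=s,\ \mathbf v_t=v\mid\mathcal F_{t-1}),\qquad W_t(s,v)=p(Y_t\ne s,\ \mathbf v_t=v\mid\mathcal F_{t-1}).$$

**Lemma 3.** *Let $\rho>0$. Suppose that, on an event $G$, we have $W_t(s,v)\ge\rho\,C_t(s,v)$ for all $t\le T+1$, $s$ and $v$. Then every solver fails with probability at least $p(G)\rho/(1+\rho)$ under the prior, even if it is shown the full record of each skipped round.*

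The proof is in Appendix A.4. We can now state bounds that hold for all parameter values.

**Theorem 1.** *The minimax failure rate satisfies*
$$F^*\ge\max\left\{\frac\omega5\,\min\{N,\,2M(T+1)\}^{1-M},\ \frac{\omega^{T+1}}2\right\}.$$
*If $1\le n\le T$ and $nM\le N/2$, then for every $q$, FEnSolver fails with probability at most*
$$\frac{2\,\mathcal E^\circ(n,k)}{\gamma_k}+e^{-\gamma_k(T+1-n)/2}.$$

**Corollary 1.**

*(a) For fixed $M$, $w$ and $r$, we have $F^*=\Theta(\min\{N,T\}^{1-M})$ over all $N\ge2$ and $T\ge1$.*

*(b) In the two-scheme setting, suppose that all $r_i\ge r_0>0$. For all $M\ge2$, $T\ge T_0$ and $N\ge T^2$,*
$$\log(1/F^*)=\Theta(\min\{T,\ M\log T\}).$$
*Here $T_0$ and the implied constants depend only on $\alpha$ and $r_0$.*

Both statements are proved in Appendix A.5. In particular, once $N$ exceeds $T$, enlarging the output domain does not improve the order of the guarantee.

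### 4.4 The Exact Constant for Large Output Domains

**Definition 2.** For $\varepsilon\in(0,1]^M$, let $\lambda>0$ be the unique solution of $\sum_i\min\{\lambda\varepsilon_i,1\}=M-1$, and put $x_i=\min\{\lambda\varepsilon_i,1\}$. The **fresh collision constant** is
$$\Phi(\varepsilon)=\frac{e^{1-M}}{\lambda}\prod_{i=1}^Mx_i.$$

If all $\varepsilon_i$ equal $\varepsilon_1$, then $\Phi(\varepsilon)=\varepsilon_1\big(\frac{M-1}{eM}\big)^{M-1}$. The next lemma, proved in Appendix A.6, explains the definition.

**Lemma 4.** *Let $m>0$, and let $a_1,\ldots,a_M:\mathcal S\to[0,\infty)$ have total masses $\varepsilon_1,\ldots,\varepsilon_M\in(0,1]$. Then*
$$\sum_s\prod_ia_i(s)e^{-ma_i(s)}\le\Phi(\varepsilon)\,m^{1-M}.$$

**Theorem 2.** *Fix $M$, $w$ and $r$, and put $\Phi_j=\Phi(1-r_{1j},\ldots,1-r_{Mj})$. If $T\to\infty$ and $T/N\to0$, then*
$$T^{M-1}F^*\ \longrightarrow\ \frac1\gamma\sum_jw_j^{2-M}\,\Phi_j .$$
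*FEnSolver with $k=M$ and $n=T-\lceil\sqrt T\rceil$ attains this limit.*

The proof is in Appendix A.7. Estimating the guess laws, weighting the base models or using partial agreement therefore cannot improve even the leading constant. The formula also measures the value of variety to a defender. Splitting the out-of-distribution traffic evenly among $K$ schemes multiplies its contribution to the limit by $K^{M-1}$.

### 4.5 How Many Skips Make Assumption (A3) Unnecessary

We now work in the two-scheme setting and keep (A2). Let $F^*_{\rm out}$ be the minimax failure rate when only the laws $q_{i2}$ are arbitrary. Let $F_{\rm unif}$ be the smallest failure rate of any solver when (A3) holds as well.

**Definition 3.** For $\kappa>0$, the **bias factor** is
$$V(\kappa)=\sup_X\frac{\mathbb E[X^Me^{-\kappa X}]}{\mathbb E[e^{-\kappa X}]},$$
where $X\ge0$ ranges over finitely supported random variables with mean one.

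The choice $X\equiv1$ corresponds to uniform guesses and gives $V\ge1$. The supremum is finite, since the denominator is at least $e^{-\kappa}$. The following lemma is proved in Appendix A.8.

**Lemma 5.** *Let $h(x)=(1+x+\cdots+x^{M-1})/M$ and*
$$\kappa_M=\sup_{x\ge0,\ x\ne1}\frac{\log h(x)}{x-1}.$$
*Then $V(\kappa)=1$ if and only if $\kappa\ge\kappa_M$. Moreover, $\kappa_2=\log2$ and $(M-1)/2\le\kappa_M\le M-1$.*

**Theorem 3.** *Fix $M$, $\alpha$ and $r$. Let $N\to\infty$ with $T/N\to c\in(0,\infty)$, and put $\kappa=(1-\alpha)Mc$. Then*
$$N^{M-1}F^*_{\rm out}\to\frac{\alpha\prod_i(1-r_i)+(1-\alpha)V(\kappa)}{\alpha\prod_ir_i},\qquad N^{M-1}F_{\rm unif}\to\frac{\alpha\prod_i(1-r_i)+(1-\alpha)}{\alpha\prod_ir_i}.$$
*The first limit is attained by FEnSolver with the parameters of Theorem 2, and the second by LEnSolver with $k=M$. Consequently,*
$$\frac{F^*_{\rm out}}{F_{\rm unif}}\to1\quad\text{if and only if}\quad c\ge\frac{\kappa_M}{(1-\alpha)M}.$$

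The proof is in Appendix A.9. One might expect the cost of unknown guess laws to vanish only as $T/N\to\infty$, where those laws can be learned. In fact it vanishes at a finite ratio, at which a constant fraction of all strings has never received a vote.

## 5. Discussions

**An example.** Take $M=k=2$, $\alpha=0.5$, $r_1=r_2=0.9$ and $T=1000$. Let $N=2.9\times10^{12}$, the domain size in the experiments of Hoang et al.

| Guess laws | Solver | Worst-case failure rate | Source |
|---|---|---|---|
| Uniform | LEnSolver | $\le3\times10^{-12}$ | Hoang et al., Theorem 2 |
| Arbitrary | LEnSolver | $\ge0.49$ | Proposition 1 |
| Arbitrary | FEnSolver, $n=950$ | $\le5.6\times10^{-4}$ | Lemmas 1, 2 and 4, with $\delta=0.05$ |
| Arbitrary | Any solver | $\ge2.4\times10^{-5}$ | Theorem 1 |

The leading term in Theorem 2 is $5.0\times10^{-4}$ for these values.

**Stored CAPTCHAs.** The first $n$ rounds of FEnSolver can be collected in advance from the same source, so $T$ should be read as the total number of CAPTCHAs seen before answering. Our lower bounds on the minimax rates allow the full records of skipped rounds to be revealed. Labeling the stored CAPTCHAs therefore does not improve these rates, as long as the base models stay fixed.

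**Limitations.** Our upper bounds need guesses that are independent of the label and of one another, given the scheme. They do not cover near misses, such as several models confusing the same two characters. The lower bounds extend to every class of error distributions that contains ours. The exact limits are for fixed $M$, and we have not determined the constant when $T$ is proportional to $N$ and both (A2) and (A3) are dropped. We report no experiments.

## 6. Conclusion

For independent base models with unknown, label-independent guesses, the protection against chance agreement comes from the number of CAPTCHAs seen, up to a ceiling set by the output domain. A simple freshness test attains the minimax rate. For a fixed ensemble, it also attains the exact constant when the domain is much larger than a growing skip budget. Recovering the performance promised by uniform errors takes a number of observations linear in the domain size.

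## Appendix A. Proofs of Theoretical Results

**Additional notations.** For a string $s$ and a vote vector $v$, let $I=\{i:v_i=s\}$. Given $q$, round $t$ is independent of the past. Hence
$$C_t(s,v)=\frac1N\sum_jw_j\,\mathbb E\Big[\prod_{i\in I}\big(r_{ij}+a_{ij}(s)\big)\prod_{i\notin I}a_{ij}(v_i)\,\Big|\,\mathcal F_{t-1}\Big].\tag{1}$$
Counting only the outcomes in which no model reads gives
$$W_t(s,v)\ge\Big(1-\frac1N\Big)\sum_jw_j\,\mathbb E\Big[\prod_ia_{ij}(v_i)\,\Big|\,\mathcal F_{t-1}\Big].\tag{2}$$
Note that $r_{ij}+a_{ij}(s)\le1$.

We use the inequality of McDiarmid (1989). If a function $f$ of $n$ independent variables changes by at most $d$ when one variable changes, then $p(|f-\mathbb Ef|\ge u)\le2e^{-2u^2/(nd^2)}$.

### A.1 Proof of Proposition 1

Fix $s_0\in\mathcal S$. Let $q_{i2}$ be the mixture that gives weight $r_i$ to $s_0$ and weight $1-r_i$ to the uniform law. The out-of-distribution votes then have the same law as the in-distribution votes given $Y=s_0$. By symmetry, the law of the in-distribution agreement pattern does not depend on $Y$.

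The sequence of patterns is therefore independent of the sequence of schemes. So the round in which the solver answers is out-of-distribution with probability $1-\alpha$. In such a round, the label is uniform and independent of everything the solver has seen. The answer is then wrong with probability $1-1/N$. ∎

### A.2 Proof of Lemma 1

Given $B$, the rounds after the first $n$ are i.i.d. Call a round *good* if its label is outside $B$ and at least $k$ models read. This has probability $g=g(B)$. Call it *bad* if a wrong string outside $B$ gets at least $k$ votes. This has probability $b=b(B)$.

The solver stops no later than the first good round. If it stops by step 2 in a round that is not bad, it is correct. Failure therefore requires either that no round is good, or that some bad round has no good round before it. These events have probabilities at most $(1-g)^{T+1-n}$ and $\sum_{t\ge0}(1-g)^tb=b/g$. ∎

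### A.3 Proof of Lemma 2

All votes for a wrong string are guesses. In a round of scheme $j$, at least $k$ models guess $s$ with probability at most $\min\{1,\mathsf e_k(a_{1j}(s),\ldots,a_{Mj}(s))\}$. Thus
$$\mathbb E\,b(B)\le\sum_jw_j\sum_s\min\{1,\mathsf e_k(a_{1j}(s),\ldots,a_{Mj}(s))\}\;p(s\notin B).$$
For each $j$, a single round contains the guess $s$ with probability at least
$$w_j\Big(1-\prod_i(1-a_{ij}(s))\Big)\ge w_j\big(1-e^{-\sigma_j(s)}\big)\ge(1-\delta)w_j\min\{\sigma_j(s),\delta\}.$$
Hence $p(s\notin B)\le\exp(-m_j\min\{\sigma_j(s),\delta\})$. The strings with $\sigma_j(s)\le\delta$ give the first term of the lemma. Since $\sum_s\sigma_j(s)\le M$, there are at most $M/\delta$ other strings, and they give the second term. ∎

### A.4 Proof of Lemma 3

We may condition on the private randomness of the solver. Let $G_t\in\mathcal F_{t-1}$ be the event that the assumed inequality holds at time $t$ for all $s$ and $v$. Then $G\subseteq G_t$.

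Let $\chi_t(v)$ indicate that the solver reaches round $t$ and would answer on seeing $v$, and let $\hat s_t(v)$ be its answer. Both are $\mathcal F_{t-1}$-measurable. Therefore
$$\begin{aligned}
p(\text{failure})&=\sum_t\mathbb E\sum_v\chi_t(v)\,W_t(\hat s_t(v),v)\\
&\ge\frac\rho{1+\rho}\sum_t\mathbb E\Big[\mathbf 1_{G_t}\sum_v\chi_t(v)\,p(\mathbf v_t=v\mid\mathcal F_{t-1})\Big]\\
&=\frac\rho{1+\rho}\sum_tp(G_t,\ \text{answer in round }t)\ \ge\ \frac\rho{1+\rho}\,p(G).
\end{aligned}$$
∎

### A.5 Proof of Theorem 1 and Corollary 1

**Upper bound.** Use Lemma 2 with $\delta=1/2$, so that $m_j=nw_j/2$. For nonnegative arguments with sum $\sigma$, we have $\mathsf e_k\le\sigma^k/k!\le(e\sigma/k)^k$. Also $\sigma^{k-1}e^{-m\sigma}\le(k/(em))^{k-1}$ for all $\sigma\ge0$. Since $\sum_s\sigma_j(s)\le M$, the sum over $s$ in Lemma 2 is at most
$$M\Big(\frac ek\Big)^k\Big(\frac k{em_j}\Big)^{k-1}=\frac{eM}k\,m_j^{1-k}.$$
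Thus $\mathbb E\,b(B)\le\mathcal E^\circ(n,k)$. As $|B|\le nM\le N/2$, we have $g(B)\ge\gamma_k/2$, and Lemma 1 gives the bound.

**Lower bound.** With probability $\omega^{T+1}$, no model reads in any round. On this event the answer is wrong with probability $1-1/N\ge1/2$. This gives the second term of the maximum.

For the first term, let $L=\min\{N,2M(T+1)\}$. Draw a uniform $L$-subset $A$ of $\mathcal S$, and let every $q_{ij}$ be uniform on $A$. Given $\mathcal F_{t-1}$, the set $A$ is uniform among the $L$-subsets that contain all earlier guesses.

Fix $s$ and $v$, and let $\pi=p(v_i\in A\text{ for all }i\notin I\mid\mathcal F_{t-1})$. By (1),
$$C_t(s,v)\le\pi L^{|I|-M}/N.$$
We may assume $\pi>0$. Let $D$ consist of the earlier guesses and the $v_i$ with $i\notin I$, so that $|D|\le M(T+1)$. Given $D\subseteq A$, the string $s$ lies in $A$ with probability at least $L/(2N)$. Indeed, this probability is one if $L=N$ or $s\in D$, and otherwise it is $(L-|D|)/(N-|D|)$ with $|D|\le L/2$. By (2),
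$$W_t(s,v)\ge\frac12\,\omega L^{-M}\,\pi\,\frac L{2N}\ge\frac\omega4L^{1-M}\,C_t(s,v).$$
Lemma 3 applies with $p(G)=1$ and $\rho=\omega L^{1-M}/4\le1/4$. It gives $F^*\ge\omega L^{1-M}/5$.

**Corollary 1(a).** The lower bound follows from $L\le4M\min\{N,T\}$. For the upper bound, take $k=M$ and $n=\lfloor\min\{T/2,N/(2M)\}\rfloor$. If $n=0$, then $\min\{N,T\}<2M$ and $F^*\le1$ suffices. Otherwise $n\ge\min\{N,T\}/(4M)$, and every term in the upper bound is $O(\min\{N,T\}^{1-M})$.

**Corollary 1(b).** Since $\omega\ge1-\alpha$, the lower bound gives $\log(1/F^*)=O(T)$. When $M\le T$, it also gives $\log(1/F^*)=O(M\log T)$.

Conversely, run FEnSolver on $M'=\min\{M,T\}$ of the models, with $n=\lfloor T/2\rfloor$ and $k=\max\{2,\lceil r_0M'/2\rceil\}$. Then $nM'\le N/2$, $k-1\ge r_0M'/4$ and $M'/k\le2/r_0$. Moreover, $\gamma_k\ge\alpha\,p(\mathrm{Bin}(M',r_0)\ge k)$. This quantity is positive for each $M'$ and tends to $\alpha$ as $M'\to\infty$, so it is bounded away from zero.

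Theorem 1 now gives $F^*\le c_1(c_1/T)^{k-1}+c_1Te^{-c_2T}$, with $c_1,c_2>0$ depending only on $\alpha$ and $r_0$. For large $T$, this is $\exp(-\Omega(\min\{T,M\log T\}))$. ∎

### A.6 Proof of Lemma 4

Let $y\in(0,\infty)^M$ and $u_i=y_i/x_i$. The numbers $1-x_i$ are nonnegative and sum to one. By $\log u\le u-1$ and the weighted AM–GM inequality,
$$\frac{\prod_iy_ie^{-y_i}}{\prod_ix_ie^{-x_i}}=\prod_iu_ie^{-x_i(u_i-1)}\le\prod_iu_i^{1-x_i}\le\sum_i(1-x_i)u_i.$$
The inequality between the two ends also holds when some $y_i=0$. Substitute $y_i=ma_i(s)$ and sum over $s$. Since $\prod_ix_ie^{-x_i}=\lambda\Phi(\varepsilon)$,
$$m^M\sum_s\prod_ia_i(s)e^{-ma_i(s)}\le\lambda\Phi(\varepsilon)\sum_i(1-x_i)\frac{m\varepsilon_i}{x_i}=m\,\Phi(\varepsilon).$$
The last step uses $\varepsilon_i/x_i=1/\lambda$ whenever $x_i<1$. ∎

### A.7 Proof of Theorem 2

Write $\Lambda=\sum_jw_j^{2-M}\Phi_j$, and fix $\delta\in(0,1)$.

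**Upper bound.** For $k=M$, Lemmas 2 and 4 give, uniformly in $q$,
$$\mathbb E\,b(B)\le\big((1-\delta)n\big)^{1-M}\Lambda+e^{-\Omega(T)}.$$
Also $g(B)\ge\gamma(1-MT/N)=\gamma-o(1)$, so $(1-g(B))^{T+1-n}=e^{-\Omega(\sqrt T)}$. Apply Lemma 1, and then let $\delta\to0$.

**The prior.** Let $\lambda_j$ and $x_{ij}$ be the quantities of Definition 2 for scheme $j$. Put $\mu_j=w_jT$ and $L_j=\lfloor\mu_j/\lambda_j\rfloor-1$. Fix a string $s_0$. Independently for each $j$, draw a uniform $L_j$-subset $A_j$ of $\mathcal S\setminus\{s_0\}$. This is possible for large $T$, because $T=o(N)$.

Set $a_{ij}(s)=x_{ij}/\mu_j$ for $s\in A_j$, and place the rest of the mass $1-r_{ij}$ on $s_0$. Since
$$(L_j+1)\,x_{ij}/\mu_j\le x_{ij}/\lambda_j\le1-r_{ij},$$
this defines valid guess laws, with $a_{ij}(s_0)\ge x_{ij}/\mu_j$.

**Many strings stay hidden.** Let $U_j$ be the number of elements of $A_j$ that are not guessed in any scheme-$j$ round among the first $T$ rounds. A given element of $A_j$ is guessed in this way in a given round with probability
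$$w_j\Big(1-\prod_i(1-x_{ij}/\mu_j)\Big)=\frac{M-1}T+O(T^{-2}).$$
So $\mathbb EU_j=(1+o(1))e^{1-M}\mu_j/\lambda_j$. One round changes $U_j$ by at most $M$. By McDiarmid's inequality, applied given the sets $A_j$, the event
$$G=\big\{U_j\ge(1-\delta)e^{1-M}\mu_j/\lambda_j+M\ \text{ for all }j\big\}$$
has probability tending to one.

**The posterior.** Given $\mathcal F_{t-1}$, the set $A_j$ is uniform among the $L_j$-subsets of $\mathcal S\setminus\{s_0\}$ that contain the earlier scheme-$j$ guesses other than $s_0$. Suppose we condition further on at most $M$ specified strings lying in $A_j$. On $G$, every $s\ne s_0$ still belongs to $A_j$ with probability at least
$$\frac{U_j-M}N\ge\theta_j:=\frac{(1-\delta)e^{1-M}\mu_j}{\lambda_jN}.$$

Fix $s$ and $v$, and let $H_j=\mathbb E[\prod_{i\notin I}a_{ij}(v_i)\mid\mathcal F_{t-1}]$. The product here is a constant times the indicator that at most $M$ specified strings lie in $A_j$. Hence, on $G$, equations (1) and (2) give
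$$C_t(s,v)\le\frac1N\sum_jw_jH_j,\qquad W_t(s,v)\ge\Big(1-\frac1N\Big)\sum_jw_jH_j\,\theta_j\prod_{i\in I}\frac{x_{ij}}{\mu_j}.\tag{3}$$
This also holds for $s=s_0$, because $a_{ij}(s_0)\ge x_{ij}/\mu_j$ and $\theta_j\le1$.

**The three cases.** The following estimates hold on $G$, uniformly in $t$, $s$ and $v$.

- If $|I|\le M-1$, then (3) and $N\theta_j=\Omega(T)$ give $W_t\ge\Omega(T^{2-M})\,C_t$.
- If $|I|=M$ and $s=s_0$, then $C_t\le1/N$, and (2) gives $W_t=\Omega(T^{-M})$. So $W_t\ge\Omega(N/T)\,T^{1-M}C_t$.
- If $|I|=M$ and $s\ne s_0$, then $H_j=1$ and $a_{ij}(s)=O(1/T)$. So (1) gives $C_t\le(\gamma+o(1))/N$, while (3) gives $W_t\ge(1-1/N)(1-\delta)\Lambda T^{1-M}/N$.

The factors in the first two cases are of larger order than $T^{1-M}$. Lemma 3 thus applies with $\rho=(1-\delta-o(1))\Lambda T^{1-M}/\gamma$. Letting $\delta\to0$ completes the proof. ∎

### A.8 Proof of Lemma 5

Let $f(x)=(x^M-1)e^{-\kappa x}$, so that $f(1)=0$. Then $V(\kappa)=1$ if and only if $\mathbb Ef(X)\le0$ for every admissible $X$. We claim that this is equivalent to
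$$f(x)\le f'(1)(x-1)\quad\text{for all }x\ge0.\tag{4}$$
Taking expectations shows that (4) is sufficient. For necessity, let $X$ equal $x$ with probability $\eta$ and $(1-\eta x)/(1-\eta)$ otherwise. As $\eta\to0$,
$$\mathbb Ef(X)=\eta\big(f(x)-f'(1)(x-1)\big)+o(\eta),$$
which proves the claim. Next,
$$f(x)-f'(1)(x-1)=Me^{-\kappa x}(x-1)\big(h(x)-e^{\kappa(x-1)}\big).$$
For $x\ne1$, this is nonpositive exactly when $\log h(x)/(x-1)\le\kappa$. So (4) is equivalent to $\kappa\ge\kappa_M$.

Letting $x\to1$ gives $\kappa_M\ge h'(1)=(M-1)/2$. For $x>1$, we have $\log h(x)\le(M-1)\log x\le(M-1)(x-1)$. For $x<1$, Jensen's inequality and the concavity of the logarithm give
$$h(x)=\int_0^1\big(1-u(1-x)\big)^{M-1}du\ge\Big(\frac{1+x}2\Big)^{M-1}\ge2^{-(M-1)(1-x)}.$$
Thus $\kappa_M\le M-1$. For $M=2$, the function $\log h$ is concave, so the supremum is attained at $x=0$ and equals $\log2$. ∎

### A.9 Proof of Theorem 3

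Write $\omega_1=\alpha\prod_i(1-r_i)$, and note that $\gamma=\alpha\prod_ir_i$.

**Upper bound.** Put $x(s)=\frac NM\sum_iq_{i2}(s)$. Let $X$ be the value of $x$ at a uniform string, so that $\mathbb EX=1$. By (A2), the probability $u$ that $s$ gets a vote in an in-distribution round does not depend on $s$, and $u\le M/N$. With $z(s)=1-\prod_i(1-q_{i2}(s))$ and $\theta=(1-\alpha u)^n$,
$$p(s\notin B)=\theta\Big(1-\frac{(1-\alpha)z(s)}{1-\alpha u}\Big)^n.$$
The factor $\theta$ is bounded away from zero. With $\sigma=Mx(s)/N\le M$, we have $\sigma/(1+M)\le1-e^{-\sigma}\le z(s)\le\sigma$.

It follows that $p(s\notin B)/\theta-e^{-\kappa x(s)}\to0$ uniformly while $x(s)$ stays bounded. It also follows that $p(s\notin B)/\theta\le e^{-\kappa x(s)/(2M+2)}$ for all $s$, once $N$ is large. Together these give, uniformly in $q$,
$$\max_s\ \big(1+x(s)^M\big)\Big|\frac{p(s\notin B)}\theta-e^{-\kappa x(s)}\Big|\to0.\tag{5}$$

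Let $U=|\mathcal S\setminus B|$. By (5) and $\mathbb Ee^{-\kappa X}\ge e^{-\kappa}$,
$$\mathbb EU=\theta N\big(\mathbb Ee^{-\kappa X}+o(1)\big)=\Omega(N).$$
McDiarmid's inequality gives $U\ge\mathbb EU-N^{2/3}$, except with probability $e^{-\Omega(N^{1/3})}$. By Lemma 1, the failure rate is therefore at most
$$(1+o(1))\frac{N\,\mathbb E\,b(B)}{\gamma\,\mathbb EU}+e^{-\Omega(N^{1/3})}.$$
The AM–GM inequality gives $\prod_iq_{i2}(s)\le(x(s)/N)^M$. Hence, using (5) again,
$$\frac{N^M\,\mathbb E\,b(B)}{\mathbb EU}\le\omega_1+(1-\alpha)\frac{\sum_sx(s)^Mp(s\notin B)}{\sum_sp(s\notin B)}\le\omega_1+(1-\alpha)V(\kappa)+o(1).$$
This proves the upper bound on $F^*_{\rm out}$.

**The prior.** Fix a finitely supported $X>0$ with mean one and maximum $\bar x$. Fix also $\kappa'>\kappa$ and $\delta>0$, and put
$$R=\frac{\mathbb E[X^Me^{-\kappa'X}]}{\mathbb E[e^{-\kappa'X}]}\le\bar x^M.$$
Draw independent copies $X_s$ of $X$ for $s\in\mathcal S$. Let $Z=\sum_sX_s$, and set $q_{i2}(s)=X_s/Z$ for every $i$.

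Every $a_{ij}(s)$ lies between two fixed positive multiples of $1/N$. If $|I|\le M-1$, comparing (1) and (2) term by term gives $W_t\ge\Omega(N^{2-M})\,C_t$. If $|I|=M$, then $C_t\le(\gamma+o(1))/N$ and
$$W_t(s,v)\ge\Big(1-\frac1N\Big)N^{-M}\Big(\omega_1+(1-\alpha)\,\mathbb E\big[(NX_s/Z)^M\mid\mathcal F_{t-1}\big]\Big).\tag{6}$$
It remains to bound this conditional moment for all $s$ and $t$ simultaneously.

**Poissonization.** Given $(X_s)$, run independent Poisson processes with rates $X_s$. The indices $s$ of the successive arrivals are i.i.d. with law $X_s/Z$, and we use them as the successive out-of-distribution guesses. Let $\mathcal G$ be generated by these processes on $[0,\kappa']$, together with the schemes, labels, reader sets and in-distribution guesses of all rounds.

Given $\mathcal G$, the law of $X_s$ is its prior reweighted by $x^\ell e^{-\kappa'x}$, where $\ell$ is the number of arrivals of process $s$ in $[0,\kappa']$. The functions $x^\ell$ and $x^M$ are both nondecreasing. They are therefore nonnegatively correlated under the prior reweighted by $e^{-\kappa'x}$, which gives
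$$\mathbb E[X_s^M\mid\mathcal G]\ge R.\tag{7}$$

Let $E$ be the event that the number of arrivals in $[0,\kappa']$ is at least $M$ times the number of out-of-distribution rounds among the first $T$. Divided by $N$, these two quantities converge in probability to $\kappa'$ and $\kappa$. Hence $E'=E\cap\{Z\le(1+\delta)N\}$ has probability tending to one.

On $E$, the first $T$ records are determined by $\mathcal G$. So $H\cap E\in\mathcal G$ for every $H\in\mathcal F_{t-1}$ with $t\le T+1$. By (7),
$$\begin{aligned}
(1+\delta)^M\,\mathbb E\big[(NX_s/Z)^M\mathbf 1_H\big]&\ge\mathbb E[X_s^M\mathbf 1_{H\cap E}]-\bar x^Mp(H\setminus E')\\
&\ge R\,p(H)-2\bar x^Mp(H\setminus E').
\end{aligned}$$
Since $H$ is arbitrary,
$$\mathbb E\big[(NX_s/Z)^M\mid\mathcal F_{t-1}\big]\ge(1+\delta)^{-M}\Big(R-2\bar x^M\,p(\overline{E'}\mid\mathcal F_{t-1})\Big).\tag{8}$$

**Lower bound.** Let $G$ be the event that $p(\overline{E'}\mid\mathcal F_{t-1})\le\delta$ for all $t\le T+1$. Doob's maximal inequality gives $p(G)\ge1-p(\overline{E'})/\delta\to1$. Combine (6) and (8) with Lemma 3, and then let $\delta\to0$ and $\kappa'\to\kappa$. This yields
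$$\liminf N^{M-1}F^*_{\rm out}\ge\frac1\gamma\left(\omega_1+(1-\alpha)\frac{\mathbb E[X^Me^{-\kappa X}]}{\mathbb E[e^{-\kappa X}]}\right).$$
Any admissible $X\ge0$ is approximated by the positive variables $(1-\eta)X+\eta$ as $\eta\to0$. Taking the supremum over $X$ proves the first limit.

**Uniform guesses.** For $X\equiv1$, the prior is concentrated on uniform guess laws. The same argument therefore gives $\liminf N^{M-1}F_{\rm unif}\ge\omega/\gamma$, where $\omega=\omega_1+1-\alpha$. Conversely, Lemma 1 with $n=0$ and $k=M$ shows that LEnSolver fails with probability at most $\omega N^{1-M}/\gamma+(1-\gamma)^{T+1}$. This proves the second limit, and the last claim of the theorem follows from Lemma 5. ∎
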